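# A SHORT PROOF OF THE SCALARIZATION AND MULTIPLIER THEOREMS FOR APPROXIMATE PROPER EFFICIENCY IN REAL LINEAR SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kiyani and Soleimani-damaneh characterized approximate Benson proper efficient solutions by strictly positive linear functionals and deduced a Lagrange multiplier rule. We prove both results by one short argument. We assume, as they do, that the ordering cone and its algebraic dual cone are solid, that the data are generalized vector convexlike and, for the multiplier rule, that the Slater condition holds. The only tool beyond linear algebra is the separation of a point from a solid convex set. The proof needs no topology, compact base, cone separation theorem or alternative theorem, and the ordering cone need not be vectorially closed.

**Key words:** *vector optimization, approximate proper efficiency, algebraic interior, vectorial closure, scalarization, Lagrange multipliers*

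**Mathematics Subject Classification:** *90C29, 90C48, 90C46*

## 1 Introduction

A basic question in vector optimization is whether a properly efficient point, in the sense of Benson [3], minimizes a strictly positive linear functional of the objective. Adán and Novo [1, 2] studied this question in spaces without topology, using the algebraic interior and the vectorial closure. Kiyani and Soleimani-damaneh [8] treated approximate solutions. Their central result is a scalar characterization of $\epsilon$-Benson proper efficiency [8, Theorems 4.4 and 4.6, Corollary 4.7], from which they derive a multiplier rule [8, Theorem 4.14]. Versions for improvement sets appear in [5].

The difficulty is the strict positivity of the functional. In [8] it comes from a cone separation theorem of [2], together with a formula from [1] for the algebraic interior of a vectorial closure. The multiplier rule then needs a result on the preservation of generalized convexity and a second separation, in the form of an alternative theorem. Later work brought in the core convex topology, which turns the algebraic notions into topological ones for solid convex sets [7, 11, 12]. This makes available cone separation theorems such as [6, Theorem 3.22] and [12, Corollary 2.3]; see the discussion in [4]. The classical proof of such a theorem, going back to Klee [9], strongly separates a compact base of one cone from the other cone.

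Here we do not separate two cones at all. For each nonzero vector $k$ of the ordering cone, we separate one point from one convex set and obtain a pair of multipliers that is positive at $k$. When the cone and its dual are both solid, the objective space has finite dimension, so a finite sum of these pairs is positive at every such $k$. Under the convexlikeness and Slater assumptions of [8], this gives the multiplier rule directly. The scalar characterization is the case without constraints.

Adding functionals to obtain a strictly positive one is an old idea. It is the usual way to construct a relative interior point of a finite-dimensional cone, and its countable form is the exhaustion argument of Kreps [10] and Yan [14]. Cones with a solid dual were studied by Novo and Zălinescu [12], and we claim no novelty for the dimension observation in Lemma 2.3. Our contribution is the resulting short proof, in particular the choice of the point to be separated, which treats the objective and the constraint together. Our description of [5, 7, 12] relies on their abstracts and on [4], not on a line-by-line comparison of proofs.

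Section 2 fixes the notation and proves two lemmas. Section 3 recalls the problems and the solution concept, and Section 4 proves the theorems.

## 2 Preliminaries

All spaces are real linear spaces, and all cones contain $0$. Let $W$ be such a space, with algebraic dual $W'$. For a nonempty set $A\subseteq W$, put $\operatorname{cone}(A)=\{\alpha a:\alpha\ge0,\ a\in A\}$ and

$$\operatorname{cor}(A)=\{a\in A:\ \forall v\in W\ \exists\lambda'>0\ \forall\lambda\in[0,\lambda'],\ a+\lambda v\in A\},$$

$$\operatorname{vcl}(A)=\{b\in W:\ \exists v\in W\ \forall\lambda'>0\ \exists\lambda\in[0,\lambda'],\ b+\lambda v\in A\}.$$

The set $A$ is *solid* if $\operatorname{cor}(A)\ne\emptyset$. We write $A^+$ for the set of functionals in $W'$ that are nonnegative on $A$. For a cone $K$, we write $K^{+s}$ for the set of those that are positive on $K\setminus\{0\}$.

The only result we quote is the basic geometric form of the Hahn–Banach theorem; see [6, Theorem 3.14].

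**Theorem 2.1.** *If $D\subseteq W$ is convex and solid and $w\notin\operatorname{cor}(D)$, then there is $\varphi\in W'\setminus\{0\}$ with $\varphi(w)\le\varphi(d)$ for all $d\in D$.*

We use it in the following form.

**Lemma 2.2.** *Let $P\subseteq W$ be a solid convex cone, let $A\subseteq W$ be nonempty, and suppose that $D=\operatorname{vcl}(\operatorname{cone}(A)+P)$ is convex. If $w$ does not belong to*

$$S=\{\alpha a+p:\ \alpha>0,\ a\in A,\ p\in P\},$$

*then there is $\varphi\in A^+\cap P^+$ with $\varphi(w)\le0$ and $\varphi>0$ on $\operatorname{cor}(P)$.*

*Proof.* We first check that $\operatorname{cor}(D)\subseteq S$. Let $y\in\operatorname{cor}(D)$. After scaling a point of $\operatorname{cor}(P)$, we have $u\in\operatorname{cor}(P)$ with $y-2u\in D$. Thus, for some $v$, there are arbitrarily small $\lambda\ge0$ with $y-2u+\lambda v\in\operatorname{cone}(A)+P$. For small $\lambda$ we also have $u-\lambda v\in P$. Adding gives $y-u=\alpha a+p$ with $\alpha\ge0$, $a\in A$, $p\in P$. Choose $\eta>0$ with $u-\eta a\in P$. Then

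$$y=(\alpha+\eta)a+p+(u-\eta a)\in S.$$

Hence $w\notin\operatorname{cor}(D)$, and $D$ is solid because it contains $P$. Take $\varphi$ from Theorem 2.1. It is bounded below by $\varphi(w)$ on the cones $\operatorname{cone}(A)$ and $P$, so $\varphi\in A^+\cap P^+$ and $\varphi(w)\le0$. Finally, pick $z$ with $\varphi(z)<0$. Any $u\in\operatorname{cor}(P)$ satisfies $u+\lambda z\in P$ for some $\lambda>0$, so $\varphi(u)\ge-\lambda\varphi(z)>0$. □

**Lemma 2.3.** *If a convex cone $K\subseteq Y$ and its dual $K^+\subseteq Y'$ are both solid, then $\dim Y<\infty$.*

*Proof.* A solid set spans $Y$, so $K$ contains a basis of $Y$. Suppose this basis has infinitely many distinct elements $b_1,b_2,\dots$. Take $p\in\operatorname{cor}(K^+)$, and choose $q\in Y'$ with $q(b_n)=-np(b_n)-1$ for all $n$. For every $\lambda>0$ and $n\ge1/\lambda$,

$$(p+\lambda q)(b_n)=(1-\lambda n)p(b_n)-\lambda<0.$$

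So $p+\lambda q\notin K^+$ for every $\lambda>0$, contrary to the choice of $p$. □

## 3 Approximate Proper Efficiency

Let $K\subseteq Y$ and $M\subseteq Z$ be convex cones with $K\neq\{0\}$. Let $E$ be a nonempty subset of a linear space $X$, and let $f:E\to Y$ and $g:E\to Z$. For a nonempty set $\Omega\subseteq E$, consider

$$\text{(VOP)}\qquad K\text{-Min}\,\{f(x):x\in\Omega\}.$$

When $\Omega=\{x\in E:g(x)\in-M\}$, we call this problem (CVOP). Fix $x_0\in\Omega$ and a tolerance $\epsilon\in K$, and set

$$F(x)=f(x)-f(x_0)+\epsilon\qquad(x\in E).$$

The following notions are those of [2, 8].

**Definition 3.1.** The point $x_0$ is an *$\epsilon$-Benson vectorial proper efficient* ($\epsilon$-BeV) solution of (VOP) if

$$\operatorname{vcl}\big(\operatorname{cone}(F(\Omega)+K)\big)\cap(-K)=\{0\}.$$

For $\delta\ge0$, it is a *$\delta$-minimum* of a real function $h$ on $\Omega$ if $h(x_0)\le h(x)+\delta$ for all $x\in\Omega$.

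Thus, for $l\in K^+$, the point $x_0$ is an $l(\epsilon)$-minimum of $l\circ f$ on $\Omega$ exactly when $l\ge0$ on $F(\Omega)$.

**Definition 3.2.** A mapping $H$ is *generalized vector convexlike* (GVCL) in a set $Q$ with respect to a convex cone $P$ if $\operatorname{vcl}(\operatorname{cone}(H(Q))+P)$ is convex. The *Slater condition* for (CVOP) holds if $g(\bar x)\in-\operatorname{cor}(M)$ for some $\bar x\in E$.

**Remark 3.3.** We allow $Z=M=\{0\}$, in which case $\operatorname{cor}(M)=\{0\}$. Taking also $E=\Omega$ and $g=0$ exhibits any (VOP) as a (CVOP) that satisfies the Slater condition. The mapping $(F,g)$ is then GVCL with respect to $K\times M$ exactly when $F$ is GVCL with respect to $K$.

## 4 Scalarization

We begin with the sufficient condition, which needs no assumption on the data. The statement and the argument are those of [8, Theorem 4.4].

**Theorem 4.1.** *If $l\in K^{+s}$ and $x_0$ is a $\delta$-minimum of $l\circ f$ on $\Omega$ for some $\delta\le l(\epsilon)$, then $x_0$ is $\epsilon$-BeV for (VOP).*

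*Proof.* The functional $l$ is nonnegative on $F(\Omega)$ and on $K$, hence on $\operatorname{cone}(F(\Omega)+K)$. Letting $\lambda\to0$ in the definition of vcl shows that it is nonnegative on the vectorial closure of this cone. That closure contains $0$, while $l$ is negative on $-K\setminus\{0\}$. □

The next theorem is the main step. The remaining results are read off from it.

**Theorem 4.2.** *Suppose that $K$ and $K^+$ are solid, that the Slater condition holds, and that $(F,g)$ is GVCL in $E$ with respect to $K\times M$. If $x_0$ is $\epsilon$-BeV for (CVOP), then there are $l\in K^{+s}$ and $\mu\in M^+$ such that*

$$l(F(x))+\mu(g(x))\ge0\qquad\forall x\in E.\tag{4.1}$$

*Proof.* Let $G$ be the set of pairs $(l,\mu)\in K^+\times M^+$ that satisfy (4.1). It is closed under addition.

*Step 1: for each $k\in K\setminus\{0\}$, some $(l,\mu)\in G$ has $l(k)>0$.* Take $e\in\operatorname{cor}(K)$ and a Slater point $\bar x$, and put

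$$A=\{(F(x),g(x)):x\in E\},\qquad P=K\times M,$$

$$u=(e,-g(\bar x))\in\operatorname{cor}(P),\qquad v=e+F(\bar x).$$

Since $-k\notin\operatorname{vcl}(\operatorname{cone}(F(\Omega)+K))$, there is $t>0$ with

$$tv-k\notin\operatorname{cone}(F(\Omega)+K).\tag{4.2}$$

The point $w=(tv-k,0)$ lies outside the set $S$ of Lemma 2.2. Indeed, suppose that $w=\alpha(F(x),g(x))+(k',m)$ with $\alpha>0$, $x\in E$ and $(k',m)\in P$. The second coordinate gives $x\in\Omega$, and the first then contradicts (4.2).

The lemma therefore provides $\varphi=(l,\mu)\in A^+\cap P^+=G$ with $\varphi(w)\le0<\varphi(u)$. As $(v,0)=u+(F(\bar x),g(\bar x))$, we obtain

$$l(k)\ \ge\ t\,l(v)\ =\ t\,\varphi(u)+t\,\varphi\big(F(\bar x),g(\bar x)\big)\ >\ 0.$$

*Step 2: summation.* By Lemma 2.3, $Y'$ has finite dimension. So there are $(l_1,\mu_1),\dots,(l_n,\mu_n)\in G$ such that the first component of every pair in $G$ is a linear combination of $l_1,\dots,l_n$. Let $(l,\mu)\in G$ be their sum. If $k\in K$ and $l(k)=0$, then all the nonnegative numbers $l_i(k)$ vanish. Hence the first component of every pair in $G$ vanishes at $k$, and Step 1 gives $k=0$. Thus $l\in K^{+s}$. □

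The case without constraints yields [8, Theorem 4.6 and Corollary 4.7], with no closedness assumption on $K$.

**Corollary 4.3.** *Suppose that $K$ and $K^+$ are solid and that $F$ is GVCL in $\Omega$ with respect to $K$. Then $x_0$ is $\epsilon$-BeV for (VOP) if and only if there is $l\in K^{+s}$ such that $x_0$ is an $l(\epsilon)$-minimum of $l\circ f$ on $\Omega$. In that case $x_0$ is a $\delta$-minimum for every $\delta\ge l(\epsilon)$.*

*Proof.* Sufficiency is Theorem 4.1. For necessity, apply Theorem 4.2 as in Remark 3.3; then (4.1) says that $l\ge0$ on $F(\Omega)$. The last assertion is immediate from the definition of a $\delta$-minimum. □

We turn to the Lagrangian problem. Let $\Gamma$ be the set of linear maps $T:Z\to Y$ with $T(M)\subseteq K$. For $T\in\Gamma$, consider

$$K\text{-Min}\,\{f(x)+T(g(x)):x\in E\}.\tag{4.3}$$

**Theorem 4.4.** *Let $x_0$ be feasible for (CVOP).*

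(i) *If $T\in\Gamma$, $T(g(x_0))=0$ and $x_0$ is $\epsilon$-BeV for (4.3), then $x_0$ is $\epsilon$-BeV for (CVOP).*

(ii) *Suppose that $K$ and $K^+$ are solid, that the Slater condition holds, and that $(F,g)$ is GVCL in $E$ with respect to $K\times M$. If $x_0$ is $\epsilon$-BeV for (CVOP), then it is $\epsilon$-BeV for (4.3) for some $T\in\Gamma$.*

*Proof.* For (4.3), the role of $F$ is played by $F_T(x)=F(x)+T(g(x))-T(g(x_0))$.

(i) For $x\in\Omega$ we have $F(x)=F_T(x)-T(g(x))\in F_T(x)+K$. Hence $F(\Omega)+K\subseteq F_T(E)+K$, and Definition 3.1 gives the claim.

(ii) Take $(l,\mu)$ from Theorem 4.2, choose $k_1\in K$ with $l(k_1)=1$, and set $T(z)=\mu(z)k_1$. Then $T\in\Gamma$ and $l\circ T=\mu$. By (4.1) and $\mu(g(x_0))\le0$,

$$l(F_T(x))=l(F(x))+\mu(g(x))-\mu(g(x_0))\ge0\qquad\forall x\in E.$$

Now apply Theorem 4.1 to (4.3). □

This contains [8, Theorem 4.14]. Three hypotheses of part (ii) of that theorem were not used: that $K$ is vectorially closed, that $M$ is pointed, and that $F$ is also GVCL in $\Omega$. Taking $\epsilon=0$ gives the corresponding statements for exact Benson proper efficiency, the setting of [2].

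**Remark 4.5.** Lemma 2.3 shows that the solidness hypotheses of [8] confine $Y$, though not $X$ or $Z$, to finite dimension. The proof also works beyond this case. In Theorem 4.2, Corollary 4.3 and Theorem 4.4(ii), solidness of $K^+$ may be replaced by separability of $Y$ under the seminorm

$$\|y\|_e=\inf\{s>0:se\pm y\in K\},\qquad e\in\operatorname{cor}(K).$$

This covers $C[0,1]$ with its usual cone.

To see this, note that Step 1 does not use solidness of $K^+$. For each $k\in K\setminus\{0\}$, scale the pair $\varphi_k=(l_k,\mu_k)$ found there so that $\varphi_k(u)=1$. Since $|l_k(y)|\le l_k(e)\|y\|_e$, the sets $\{y:l_k(y)>0\}$ are open. They cover $K\setminus\{0\}$, and by separability countably many of them, indexed by $k_1,k_2,\dots$, already do so. For each $w\in Y\times Z$ there is $s>0$ with $su\pm w\in P$, so $|\varphi_k(w)|\le s$ for all $k$. Hence $\sum_n2^{-n}\varphi_{k_n}$ converges pointwise to a member of $G$ whose first component lies in $K^{+s}$. This is the Kreps–Yan argument in its Lindelöf form; compare [13].
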